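\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\W}{\mathcal W}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{Second order implicit difference schemes on arbitrary time meshes for time-space fractional convection-diffusion equations with time-dependent coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gu, Huang, Ji, Carpentieri and Alikhanov proved stability and second order convergence, on uniform time meshes, of an L2-$1_\sigma$ and weighted Gr\"unwald scheme for time-space fractional convection-diffusion equations (TSFCDEs) of orders $0<\alpha<1<\beta<2$. We treat time meshes with no restriction on the ratios of adjacent steps. First, a limiter that is inactive on uniform meshes makes the scheme $L_2$-stable on every mesh, for arbitrary real convection and nonnegative diffusion coefficients depending on time. Second, the scheme without the limiter is stable in the discrete $H^{\beta/2}$ norm if the coefficients have bounded variation, the diffusion is nondegenerate, its skewness obeys an explicit bound, and the largest step is below a constant independent of the spatial grid. For bounded coefficients, both results give the error $\mathcal O(\tau^2+h^2)$, the second one also in the maximum norm. The solution is assumed smooth in space after extension by zero, and either smooth in time or, on suitably graded meshes, weakly singular at $t=0$. Third, counterexamples show that without the limiter neither the bound on the variation nor some restriction on the skewness can be omitted.

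\emph{AMSC (2010)}: 65M06, 65M12, 35R11.
\end{abstract}

\section{Introduction}
Fractional derivatives describe transport with memory and long jumps \cite{Pod,MK}. We consider the TSFCDE
\begin{equation}\label{pde}
\begin{cases}
\partial_t^\alpha u=\gamma(t)u_x+d_+(t)\,{}_0D_x^\beta u+d_-(t)\,{}_xD_1^\beta u+f(x,t),&0<x<1,\ 0<t\le T,\\
u(x,0)=u_0(x),\qquad u(0,t)=u(1,t)=0,
\end{cases}
\end{equation}
where $0<\alpha<1<\beta<2$, $\gamma$ is real and $d_\pm\ge0$. Other intervals reduce to $(0,1)$ by scaling. The Caputo derivative is
\[
\partial_t^\alpha v(t)=\int_0^t\omega(t-s)v'(s)\,ds,\qquad \omega(t)=\frac{t^{-\alpha}}{\Gamma(1-\alpha)},
\]
and ${}_0D_x^\beta$, ${}_xD_1^\beta$ are the left and right Riemann--Liouville derivatives.

Gu et al.\ \cite{Gu} combined Alikhanov's L2-$1_\sigma$ formula \cite{Ali} with the Gr\"unwald weights of \cite{HSC}; see also \cite{VLCL}. Their main results, Theorems 2.2 and 2.3 of the arXiv version, give $L_2$-stability and the error $\mathcal O(\tau^2+h^2)$ for smooth solutions on a uniform time mesh. The constants involve the reciprocal of $d_++d_-$. Related second order schemes for variable coefficients were studied in \cite{ZHGL,LLNSV}.

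Nonuniform steps are needed near $t=0$ and in adaptive computations. Chen and Stynes \cite{CS} and Kopteva and Meng \cite{KM} analysed the L2-$1_\sigma$ formula on graded and related meshes. On general meshes, Liao, McLean and Zhang \cite{LMZ} required $\tau_{k+1}/\tau_k\ge4/7$, a condition that is still in use \cite{ZZF}. Quan and Wu \cite{QW} proved convergence for ratios at least $0.475329$, and $H^1$-stability under a slightly weaker condition. Liao, Zhu and Sun \cite{LZS} obtained an energy law for ratios above about $0.4$. Lyu and Vong \cite{LV} treated time-dependent second order operators, again with mesh restrictions. Averaged and Galerkin methods \cite{Mus,EFW} can use the positivity of the continuous memory term, but they are different schemes.

Equation \eqref{pde} adds two difficulties. Its spatial operators are not self-adjoint, and those at different times do not commute. In this paper we show that the stability of the scheme on general meshes really depends on the skewness and on the variation in time of these operators. Our results are as follows.
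\begin{enumerate}
\item We change one interpolation rule of the scheme after a sharp decrease of the step. The resulting \emph{limited scheme} is $L_2$-stable on every mesh for all real $\gamma(t)$ and all $d_\pm(t)\ge0$, with a bound independent of these coefficients. It is second order accurate for bounded coefficients (Theorems \ref{thm:stab} and \ref{thm:conv}). On uniform meshes it is exactly the scheme of \cite{Gu}.
\item Suppose that the coefficients have bounded variation and
\begin{equation}\label{skew}
\inf_t\,(d_++d_-)>0,\qquad
S:=\sup_t\frac{|d_+-d_-|}{d_++d_-}\Big|\tan\frac{\beta\pi}2\Big|<\frac{2\sqrt{1-\alpha}}{\alpha}.
\end{equation}
Then the \emph{standard scheme}, without the limiter, is stable in the discrete $H^{\beta/2}$ norm for all step ratios, once the largest step is below a constant independent of $h$. It is second order accurate in that norm and in the maximum norm (Theorems \ref{thm:stab2} and \ref{thm:conv2}). The coefficients may jump, and $\gamma$ need not be small.
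\item The standard scheme is unstable on general meshes for any constants $d_+\ne d_-$ if $\alpha$ is close to $1$. For every $\alpha$ it is unstable over a class of uniformly bounded, uniformly positive coefficients $d_+=d_-$ (Theorem \ref{thm:bad}).
\end{enumerate}
The error estimates assume that the zero extension of the solution is smooth in space, as the consistency lemma used in \cite{Gu} does. Boundary singularities \cite{Erv} are not treated. In time we allow smooth solutions on any mesh, and $t^\nu$ singularities on meshes satisfying a grading condition.

Section \ref{s2} defines the two schemes and analyses the limited one. Section \ref{s3} analyses the standard scheme. Section \ref{s4} contains the counterexamples, and Section \ref{s5} concludes.

\section{Implicit difference schemes}\label{s2}
\subsection{Numerical discretization of the TSFCDE}
Let $h=1/N$ and $x_i=ih$. Grid functions may be complex and vanish for $i\le0$ and $i\ge N$. Put $(v,w)=h\sum_iv_i\bar w_i$ and $\|v\|^2=(v,v)$. The weights $w_k$ of \cite{HSC,Gu} are given by
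\[
\sum_{k\ge0}w_kz^k=(1-z)^\beta\Big(\frac{\beta^2+3\beta+2}{12}+\frac{4-\beta^2}{6}z+\frac{\beta^2-3\beta+2}{12}z^2\Big).
\]
They are absolutely summable. For $0<i<N$ define
\[
(\delta_\pm v)_i=h^{-\beta}\sum_{k\ge0}w_kv_{i\mp(k-1)},\qquad(\delta_0v)_i=\frac{v_{i+1}-v_{i-1}}{2h},
\]
and set $A(t)=-\gamma(t)\delta_0-d_+(t)\delta_+-d_-(t)\delta_-$. We also use
\[
\|v\|_{(s)}^2=\frac h{2\pi}\int_{-\pi}^{\pi}\Big|\frac2h\sin\frac\xi2\Big|^{2s}\Big|\sum_jv_je^{-\mathrm ij\xi}\Big|^2d\xi .
\]
The letters $c,C$ denote positive constants independent of $h$ and of the time mesh.

\begin{lemma}\label{lem:symbol}
The number $z=-(\delta_+v,v)$ satisfies $\re z\ge c\|v\|_{(\beta/2)}^2$ and $|\im z|\le|\tan(\beta\pi/2)|\re z$. Moreover $-(\delta_-v,v)=\bar z$, and $(\delta_0v,v)$ is imaginary with modulus at most $\|v\|_{(1/2)}^2$. In particular $\re(A(t)v,v)\ge0$.
\end{lemma}
\begin{proof}
Put $q=(\beta^2-1)/3\in(0,1)$ and $x=\xi/2\in(0,\pi/2]$. The symbol of $h^\beta\delta_+$ is
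\begin{equation}\label{symbol}
\varpi(\xi)=(2\sin x)^\beta e^{\mathrm i\beta(\pi/2-x)}P(x),\qquad P=\cos^2x-q\sin^2x+\mathrm i\beta\sin x\cos x,
\end{equation}
and $\varpi(-\xi)=\overline{\varpi(\xi)}$. The function $P$ has no zero, and
\[
|P|^2=\cos^2x+q\sin^2x-q(1-q)\sin^4x,\qquad(\arg P)'=\beta\,\frac{\cos^2x+q\sin^2x}{|P|^2}\ge\beta .
\]
Hence $\arg(-\varpi)$ increases from $-(2-\beta)\pi/2$ to $0$. The symbols of $h^\beta\delta_-$ and $h\delta_0$ are $\overline\varpi$ and $\mathrm i\sin\xi$. Parseval's identity gives all the assertions.
\end{proof}

Let $0=t_0<\dots<t_M=T$. The interval $I_k=[t_{k-1},t_k]$ has length $\tau_k$ and midpoint $\bar t_k$. Put
\begin{gather*}
\theta=\alpha/2,\qquad\sigma=1-\theta,\qquad t_n^*=t_{n-1}+\sigma\tau_n,\\
v^{n,\sigma}=\sigma v^n+\theta v^{n-1},\qquad\nabla v^k=v^k-v^{k-1},\qquad\dot v^k=\nabla v^k/\tau_k .
\end{gather*}
For $j>k$, let $\Pi_{kj}v$ be the quadratic on $I_k$ with end values $v^{k-1},v^k$ and second derivative $(\dot v^j-\dot v^k)/(\bar t_j-\bar t_k)$. Define
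\begin{equation}\label{D}
D^nv=\sum_{k<n}\int_{I_k}\omega(t_n^*-s)(\Pi_{kj}v)'(s)\,ds+\dot v^n\int_{t_{n-1}}^{t_n^*}\omega(t_n^*-s)\,ds=:\sum_{k=1}^nK_{nk}\nabla v^k,
\end{equation}
with one of two rules for $j=j(k,n)$:
\begin{itemize}
\item the \emph{standard} (L2-$1_\sigma$) rule, $j=k+1$;
\item the \emph{limited} rule, $j=k+1$ if $\tau_{k+1}\ge\rho_*\tau_k$, and $j=n$ otherwise.
\end{itemize}
Here $\rho_*\approx0.475329$ is the positive root of $3\rho^2(1+\rho)=1$, the constant found in \cite{QW}. With $A_n=A(t_n^*)$ and $f^n=f(\cdot,t_n^*)$, the scheme is
\begin{equation}\label{scheme}
D^nu+A_nu^{n,\sigma}=f^n\quad(1\le n\le M),\qquad u^0=u_0 .
\end{equation}
On uniform meshes both rules give the scheme of \cite{Gu}. On any mesh, each step requires one solve with the Toeplitz matrix $K_{nn}I+\sigma A_n$, so the FFT-based techniques of \cite{Gu} remain available.

To write the coefficients, put $b_1=0$ and
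\begin{gather*}
a_{nn}=\frac{\sigma}{1-\alpha}\,\omega(\sigma\tau_n),\qquad
a_{nk}=\frac1{\tau_k}\int_{I_k}\omega(t_n^*-s)\frac{\bar t_j-s}{\bar t_j-\bar t_k}\,ds\quad(k<n),\\
b_k(t)=\frac1{\tau_k(\tau_{k-1}+\tau_k)}\int_{I_{k-1}}(s-t_{k-2})(t_{k-1}-s)\,|\omega'(t-s)|\,ds\quad(k\ge2,\ t\ge t_{k-1}).
\end{gather*}
Integration by parts shows that $K_{nk}=a_{nk}+b_k(t_n^*)$ for the standard rule. For the limited rule and $k<n$, the term $b_k$ is present only when $\tau_k\ge\rho_*\tau_{k-1}$. For both rules $K_{nn}\ge a_{nn}$, because $\int_{I_k}\omega(t_n^*-s)(s-\bar t_k)\,ds\ge0$ for $k<n$.

For a function $v$ on $[0,1]$, extended by zero, let $|v|_s=\int_{\mathbb R}(1+|k|)^s|\hat v(k)|\,dk$. Our error estimates use either of the following hypotheses.
\begin{itemize}
\item[(H1)] $|u|_{2+\beta}+|u_{tt}|_\beta+|u_{ttt}|_0\le C_u$ on $[0,T]$. The mesh is arbitrary and $\tau=\max_k\tau_k$.
\item[(H2)] $|u|_{2+\beta}+\sum_{j=1}^3t^{j-\nu}|\partial_t^ju|_\beta\le C_u$ on $(0,T]$, for some $0<\nu\le1$. For fixed $r\ge2/\nu$ and $c_0>0$, the mesh and the parameter $\tau$ satisfy $\tau_k\le\tau t_k^{1-1/r}$ and $t_1\ge c_0\tau^r$.
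\end{itemize}
The mesh $t_k=T(k/M)^r$ satisfies (H2) with $\tau\le C/M$, and so does any refinement of it on $[t_1,T]$. Under (H2),
\begin{equation}\label{H2mesh}
t_k\le Ct_{k-1}\quad(k\ge2),\qquad\tau_k^2t_k^{\nu-2}\le C\tau^2\quad(k\ge1).
\end{equation}
For the first inequality, either $t_k\ge(2\tau)^r$ and then $\tau_k\le t_k/2$, or $t_k\le2^rt_1/c_0$.

The error $e^n=u(t_n)-u^n$ solves \eqref{scheme} with $e^0=0$ and right side $R_1^n+R_2^n+R_3^n$, where
\[
R_1^n=D^nu(\cdot)-\partial_t^\alpha u(t_n^*),\qquad R_2^n=A_n\big(\sigma u(t_n)+\theta u(t_{n-1})-u(t_n^*)\big),
\]
and $R_3^n$ is the spatial truncation error at $t_n^*$. By \eqref{symbol}, $|\varpi(\xi)|\le C|\xi|^\beta$ and $|\varpi(\xi)-(\mathrm i\xi)^\beta|\le C|\xi|^{2+\beta}$ on $\mathbb R$. Fourier inversion shows that $\delta_0v$ and $\delta_\pm v$ are bounded by $C|v|_\beta$, and that their truncation errors are bounded by $Ch^2|v|_{2+\beta}$. For bounded coefficients we obtain
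\begin{equation}\label{R23}
\|R_3^n\|\le Ch^2,\qquad\|R_2^n\|\le C\tau_n^2\ \text{ under (H1)},\qquad\|R_2^n\|\le C\tau_n^2t_n^{\nu-2}\ \text{ under (H2)}.
\end{equation}

\begin{lemma}\label{lem:interp}
Let $v$ take values in a Hilbert space, and put $E^n=\int_{t_{n-1}}^{t_n^*}\omega(t_n^*-s)(\dot v^n-v'(s))\,ds$. Then
\begin{gather}
D^nv-\partial_t^\alpha v(t_n^*)=E^n-\sum_{k<n}\int_{I_k}|\omega'(t_n^*-s)|\,(\Pi_{kj}v-v)(s)\,ds,\label{rep}\\
\|(\Pi_{kj}v-v)(s)\|\le\tfrac12\tau_k(t_k-s)\operatorname*{osc}_{[t_{k-1},t_j]}v'',\qquad\|E^n\|\le C\tau_n^{3-\alpha}\max_{I_n}\|v'''\|.\label{interp}
\end{gather}
If $\|v'(t)\|\le t^{\nu-1}$ with $0<\nu\le1$, then $\|(\Pi_{1j}v-v)(s)\|\le Ct_1^{\nu-1}(t_1-s)$ and $\|E^1\|\le Ct_1^{\nu-\alpha}$.
\end{lemma}
\begin{proof}
Integration by parts gives \eqref{rep}. Since
\[
\dot v^j-\dot v^k=\int_0^1\big[v'(t_{j-1}+y\tau_j)-v'(t_{k-1}+y\tau_k)\big]dy,
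\]
the constant $(\Pi_{kj}v)''$ is an average of $v''$ over $[t_{k-1},t_j]$. This proves the first bound in \eqref{interp}. The second follows from Taylor's formula at $\bar t_n$, because the choice of $\sigma$ gives $\int_{t_{n-1}}^{t_n^*}\omega(t_n^*-s)(s-\bar t_n)\,ds=0$.

For the last assertion, note that $\|\dot v^1\|+\|\dot v^j\|\le Ct_1^{\nu-1}$, $\bar t_j-\bar t_1\ge t_1/2$ and $\|v(t_1)-v(s)\|\le Ct_1^{\nu-1}(t_1-s)$. The bound for $E^1$ follows by direct integration.
\end{proof}

\subsection{Analysis of the limited scheme}
\begin{lemma}\label{lem:rows}
For the limited rule on any mesh,
\[
\omega(t_n^*-t_{k-1})\le K_{nk}\le\omega(t_n^*-t_k)\quad(k<n),\qquad\omega(\sigma\tau_n)\le\frac{1-\alpha}\sigma K_{nn}.
\]
Consequently $K_{nk}$ is nondecreasing in $k$, and $2\re(D^nv,v^{n,\sigma})\ge D^n\|v\|^2$.
\end{lemma}
\begin{proof}
On $I_k$ the weight $(\bar t_j-s)/(\bar t_j-\bar t_k)$ is positive and decreasing, with mean one. The function $s\mapsto\omega(t_n^*-s)$ is increasing and convex. Therefore
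\[
\omega(t_n^*-t_{k-1})\le a_{nk}\le\frac1{\tau_k}\int_{I_k}\omega(t_n^*-s)\,ds\le\omega(t_n^*-t_k)-\frac{\tau_k}2|\omega'(t_n^*-t_{k-1})| .
\]
When $b_k$ is present, we have $\tau_k\ge\rho_*\tau_{k-1}$, and so
\[
b_k(t_n^*)\le\frac{\tau_{k-1}^3}{6\tau_k(\tau_{k-1}+\tau_k)}|\omega'(t_n^*-t_{k-1})|\le\frac{\tau_k}2|\omega'(t_n^*-t_{k-1})| .
\]
Together with $K_{nn}\ge a_{nn}$, this proves the displayed bounds and the monotonicity.

The energy inequality now follows as in \cite{Ali}. Put $q_k=\|v^k-v^{n,\sigma}\|^2$ and $K_{n0}=0$. Summation by parts gives
\begin{align*}
D^n\|v\|^2-2\re(D^nv,v^{n,\sigma})&=\sum_kK_{nk}\nabla q_k\le K_{nn}q_n-(K_{nn}-K_{n,n-1})q_{n-1}\\
&=\big(\sigma^2K_{n,n-1}-(1-\alpha)K_{nn}\big)\|\nabla v^n\|^2\le0.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:stab}
For every time mesh, every $h$, and all real $\gamma(t)$ and $d_\pm(t)\ge0$, the limited scheme has a unique solution, and
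\[
\|u^n\|\le\|u^0\|+\min\Big\{\frac{4t_n^\alpha}\alpha\max_{k\le n}\|f^k\|,\ \ 2\Gamma(1-\alpha)\max_{k\le n}t_k^\alpha\|f^k\|\Big\}.
\]
\end{theorem}
\begin{proof}
Lemma \ref{lem:symbol} gives solvability. Let $\mathcal M=\max_{k\le n}\|u^k\|$. By Lemmas \ref{lem:symbol} and \ref{lem:rows}, $D^k\|u\|^2\le2\mathcal M\|f^k\|$ for $k\le n$.

Let $z$ be a nondecreasing sequence with $z^0=0$ and $D^kz\ge\|f^k\|$. By the monotonicity in Lemma \ref{lem:rows}, the coefficients of $z^0,\dots,z^{k-1}$ in $D^kz$ are nonpositive. Induction gives $\|u^k\|^2\le\|u^0\|^2+2\mathcal Mz^k$, and hence $\mathcal M\le\|u^0\|+2z^n$.

We use two choices of $z$. Since $D^k$ is exact on linear functions, has positive coefficients, and $t^\alpha$ is concave,
\[
D^k(t^\alpha)\ge\alpha t_k^{\alpha-1}\frac{(t_k^*)^{1-\alpha}}{\Gamma(2-\alpha)}\ge\frac\alpha2 .
\]
For the sequence $(0,1,1,\dots)$ the value of $D^k$ is $K_{k1}\ge\omega(t_k)$. Multiples of these two sequences give the two bounds.
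\end{proof}

\begin{theorem}\label{thm:conv}
Let $\gamma$ and $d_\pm\ge0$ be bounded, and assume (H1) or (H2). Then the limited scheme satisfies $\max_n\|u(t_n)-u^n\|\le C(\tau^2+h^2)$.
\end{theorem}
\begin{proof}
For $s\in I_k$ and $k<n$ we have $t_n-t_{k-1}\le2(t_n^*-s)+\tau_k$. Hence
\[
(t_k-s)(t_n-t_{k-1})\le3\tau_k(t_n^*-s).
\]
Under (H1), \eqref{interp} therefore gives $\|(\Pi_{kj}u-u)(s)\|\le C\tau^2(t_n^*-s)$. Since $x|\omega'(x)|=\alpha\omega(x)$, formula \eqref{rep} yields $\|R_1^n\|\le C\tau^2$.

Under (H2) and for $k\ge2$, the oscillation of $u_{tt}$ on $[t_{k-1},t_n]$ is at most $Ct_k^{\nu-2}(t_n-t_{k-1})/t_n$. Here we use the bound on $u_{ttt}$ if $t_{k-1}\ge t_n/2$, and that on $u_{tt}$ otherwise. By \eqref{H2mesh},
\[
\|(\Pi_{kj}u-u)(s)\|\le C\tau^2(t_n^*-s)/t_n .
\]
This also holds for $k=1$, because $t_1^\nu\le C\tau^2$ and $(t_1-s)/t_1\le(t_n^*-s)/t_n^*$. Moreover $\|E^n\|\le C\tau^2t_n^{-\alpha}$. Thus $\|R_1^n\|\le C\tau^2t_n^{-\alpha}$.

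In both cases the result follows from \eqref{R23} and Theorem \ref{thm:stab}.
\end{proof}

\section{Analysis of the standard scheme}\label{s3}
From now on $j=k+1$ in \eqref{D}. The coefficients $K_{nk}$ need not be monotone in $k$, so the energy argument is lost. We use monotonicity in $n$ instead. Away from the diagonal this was noted in \cite[Lemma 3.1]{QW}; its role for other discretizations is discussed in \cite{FL}. We first prove a resolvent estimate for a scalar equation, and then pass to the noncommuting matrices $A(t)$.

\begin{lemma}\label{lem:cols}
On every mesh, $a_{nk}$ and $b_k(t_n^*)$ are nonincreasing in $n\ge k$.
\end{lemma}
\begin{proof}
Only $a_{k+1,k}\le a_{kk}$ needs proof. By scaling, let $\tau_k=1$ and $\tau_{k+1}=2y$. As $\sigma\ge1/2$,
\[
\Gamma(1-\alpha)a_{k+1,k}=\int_0^1(x+2\sigma y)^{-\alpha}\frac{2(x+y)}{1+2y}\,dx\le\frac{(1+y)^{2-\alpha}-y^{2-\alpha}}{\sigma(1+2y)}\le\frac1\sigma .
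\]
The last step holds because the numerator equals $1$ at $y=0$ and has derivative at most $2$. Finally, $1-\alpha\le\sigma^2\le\sigma^{2-\alpha}$ gives $1/\sigma\le\sigma^{1-\alpha}/(1-\alpha)=\Gamma(1-\alpha)a_{kk}$.
\end{proof}

\subsection{A resolvent estimate for the scalar equation}\label{s31}
Fix $r\ge1$, $p\in\{0,\alpha\}$, $\varrho>0$ and $\phi\in(0,\pi/2)$ with $\tan\phi<2\sqrt{1-\alpha}/\alpha$. The last condition is equivalent to
\[
\kappa:=\sigma\cos\phi-\theta>0 .
\]
Let $\lambda$ belong to the convex set
\[
\Omega=\{\lambda:\re\lambda\ge0,\ |\im\lambda|\le\re\lambda\,\tan\phi+\varrho\},
\]
and put $\Theta(x)=(|\lambda|+x^{-\alpha})^{-1}$. In this subsection sequences take values in a Hilbert space and vanish at $n=0$. We assume only that $\tau_k\le\tau t_k^{1-1/r}$; for $r=1$ this just says $\tau_k\le\tau$.

For a small $\varepsilon>0$, define
\[
\hat t=t+(\tau/\varepsilon^2)^r,\qquad L(t)=\varepsilon^{-1}\tau\,\hat t^{\,1-1/r},\qquad L_n=L(t_n).
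\]
The length $L$ is much larger than the local step and varies slowly:
\begin{equation}\label{slow}
\tau_k\le\varepsilon L_k,\qquad0\le L'\le L/\hat t\le\varepsilon .
\end{equation}
In particular, $L$ and $\hat t$ change by a factor $1+\mathcal O(\varepsilon)$ over distances $\mathcal O(L)$. We use this without further comment. In this subsection, constants $c,C$ are also independent of $\lambda$, and they are independent of $\varepsilon$ until $\varepsilon$ is fixed.

Define the windows $\W_n$ and a norm that measures variation within one window:
\[
\W_n=\{k:1\le k\le n,\ t_n-t_k\le L_n\},\qquad[f]_p=\max_n\hat t_n^{\,p}\Big(\|f^n\|+\sum_{k\in\W_n}\|\nabla f^k\|\Big).
\]
Any set $\{1,\dots,m\}$ is a disjoint union of windows $\W_{n_0},\W_{n_1},\dots$, where $n_0=m$ and $n_{i+1}=\min\W_{n_i}-1$. The intervals $[t_{n_i}-L_{n_i},t_{n_i}]$ are disjoint and lie in $[-L(0),t_m]$. Splitting at $\hat s=\hat t/2$ shows that
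\begin{equation}\label{int}
\int_{-L(0)}^t\frac{L(t)^\alpha\,\hat s^{-p}}{(t-s+L(t))^{1+\alpha}}\,ds\le C\hat t^{-p}.
\end{equation}
Comparing each window with the integral over its interval, we get, for $q_k\ge0$,
\begin{equation}\label{sum}
\sum_{k\in\W_n}q_k\le L_n^{1+\alpha}\hat t_n^{-p}\ \text{ for all }n\quad\Longrightarrow\quad\sum_{t_k\le t}\frac{q_k}{(t-t_k+L(t))^{1+\alpha}}\le C\hat t^{-p}.
\end{equation}

\begin{lemma}\label{lem:cons}
Suppose that $\|E^k\|\le G_k$ for $k\le M$, and that $\|(\Pi_{k,k+1}v-v)(s)\|\le G_k\tau_k^{\alpha-1}(t_k-s)$ on $I_k$ for $k<M$. Then $R^n=D^nv-\partial_t^\alpha v(t_n^*)$ satisfies
\[
[R]_p\le C\max_n\hat t_n^{\,p}\sum_{k\in\W_n}G_k .
\]
For smooth $v$ one may take $G_k=C\varepsilon L_k\tau_k^{2-\alpha}\max_{I_k\cup I_{k+1}}\|v'''\|$, where $I_{M+1}=\emptyset$.
\end{lemma}
\begin{proof}
Consider the $k$th integral in \eqref{rep} as a sequence in $n$. Since $|\omega'|$ decreases, its size and its total variation for $n\ge n'>k$ are at most
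\[
G_k\tau_k^{\alpha-1}\int_{I_k}|\omega'(t_{n'}^*-s)|(t_k-s)\,ds\le CG_k\min\Big\{1,\Big(\frac{\tau_k}{t_{n'}^*-t_k}\Big)^{1+\alpha}\Big\}.
\]
Use the first bound if $t_n-t_k\le3L_n$, and otherwise the second with $n'=\min\W_n-1$. It follows that this integral and $E^k$ contribute at most $CG_kL_k^{1+\alpha}(t_n-t_k+L_n)^{-1-\alpha}$ to $\|R^n\|+\sum_{i\in\W_n}\|\nabla R^i\|$. Now apply \eqref{sum}. The last assertion follows from \eqref{interp}.
\end{proof}

We shall solve the scalar equation by a two-level iteration, as in multigrid. A discrete problem with memory of length $\mathcal O(L)$ leaves a smooth remainder, which is then removed by the continuous equation.

Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Put
\[
\omega^\flat(t,s)=\int_{t-s}^\infty\chi\Big(\frac x{L(t)}\Big)|\omega'(x)|\,dx,\qquad
\mu(t)=\int_0^\infty\Big(1-\chi\Big(\frac x{L(t)}\Big)\Big)|\omega'(x)|\,dx=c_\chi L(t)^{-\alpha}.
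\]
Let $D_\flat^n$, with coefficients $K^\flat_{nk}=a^\flat_{nk}+b^\flat_{nk}$, be \eqref{D} with $\omega^\flat(t_n^*,s)$ in place of $\omega(t_n^*-s)$. For a sequence $y$, let $Y=\Pi_{k,k+1}y$ on $I_k$, $k<M$. With $\mu_n=\mu(t_n^*)$, integration by parts gives
\begin{equation}\label{split}
D^ny=D_\flat^ny+\mu_ny^{n,\sigma}-g(t_n^*),\qquad g(t)=\int_0^{t}\Big(1-\chi\Big(\frac{t-s}{L(t)}\Big)\Big)|\omega'(t-s)|\,Y(s)\,ds .
\end{equation}
Only values $s\le t-L(t)<t_{M-1}$ occur in $g$. We assume $\tau\le\tau_0$, where $\tau_0\le\varepsilon^2$ is so small that $\mu\ge\varrho/\tan\phi$ on $[0,T]$. Then $\lambda_n=\lambda+\mu_n$ satisfies $|\arg\lambda_n|\le\phi$, and $|\lambda_n|$ is comparable to $1/\Theta(L_n)$.

\begin{lemma}\label{lem:local}
Let $\varepsilon$ be sufficiently small, $[f]_p\le1$, and $D_\flat^ny+\lambda_ny^{n,\sigma}=f^n$. Then
\[
\|y^n\|+\sum_{k\in\W_n}\|\nabla y^k\|\le C\Theta(L_n)\hat t_n^{-p},\qquad\sum_{k\in\W_n,\,k<M}\int_{I_k}\|Y\|\,ds\le CL_n^{1+\alpha}\hat t_n^{-p}.
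\]
\end{lemma}
\begin{proof}
\emph{Step 1: the coefficients.} Both $L(t)$ and $(t-s)/L(t)$ are nondecreasing in $t$. Hence $\omega^\flat$ and $\partial_s\omega^\flat$ are nonincreasing in $t$. Also $a^\flat_{kk}=a_{kk}-\sigma\mu_k$, $a^\flat_{k+1,k}=a_{k+1,k}-\mu_{k+1}$, and $\mu_{k+1}\ge\sigma\mu_k$. With Lemma \ref{lem:cols}, this gives, for $n>k$,
\[
J^a_{nk}=a^\flat_{n-1,k}-a^\flat_{nk}\ge0,\qquad J^b_{nk}=b^\flat_{n-1,k}-b^\flat_{nk}\ge0 .
\]
Write $J_{nk}=J^a_{nk}+J^b_{nk}$. The numbers $K^\flat_{nk}$ and $J_{n+1,k}$ vanish when $t_n-t_k>3L_k$. Put
\[
B_1=0,\qquad B_k=\frac{\tau_{k-1}^{3-\alpha}}{\tau_k(\tau_{k-1}+\tau_k)}\quad(k\ge2).
\]
We have $a^\flat_{nk}\le\omega(t_n^*-t_k)$ for $n>k$, $b^\flat_{nk}\le b_k(t_n^*)$, and $\int_{t_{k-1}}^\infty b_k\,dt=CB_k$. Comparison with integrals over the intervals $[t_{n-1},t_n^*]$ yields
\begin{equation}\label{mom}
\sum_{n\ge k}\tau_na^\flat_{nk}\le CL_k^{1-\alpha},\qquad\sum_{n\ge k}\tau_nb^\flat_{nk}\le CB_k .
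\end{equation}
By summation by parts, the same bounds hold for $\sum_n(t_{n-1}-t_{k-1})J^a_{nk}$ and $\sum_n(t_{n-1}-t_{k-1})J^b_{nk}$, respectively. Directly from the definitions,
\begin{equation}\label{Bk}
\tau_kK^\flat_{kk}\le CL_k^{1-\alpha},\qquad
B_k\le\begin{cases}L_k^{1-\alpha},&\tau_k\ge\tau_{k-1},\\C\tau_{k-1}K^\flat_{kk},&\tau_k<\tau_{k-1}.\end{cases}
\end{equation}

\emph{Step 2: a weighted sum.} Subtracting consecutive equations gives
\[
(K^\flat_{nn}+\sigma\lambda_n)\nabla y^n=\sum_{k<n}J_{nk}\nabla y^k-\theta\lambda_{n-1}\nabla y^{n-1}+F^n,\qquad F^n=\nabla f^n-(\mu_n-\mu_{n-1})y^{n-1},
\]
where terms containing $y^0$ or $\nabla y^0$ are omitted. Put $P_n=K^\flat_{nn}+\sigma\re\lambda_n$. Define $x_0=0$ and
\begin{equation}\label{maj}
P_nx_n=\sum_{k<n}J_{nk}x_k+\theta|\lambda_{n-1}|x_{n-1}+\|F^n\| .
\end{equation}
By induction, $\|\nabla y^n\|\le x_n$. Fix $m$ and $0<\eta\le1$, and set $\psi_n=\exp(-\eta\int_{t_{n-1}}^{t_m}ds/L)$. With all sums over indices at most $m$, let
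\[
\Sigma_1=\sum_k\psi_k|\lambda_k|x_k,\qquad\Sigma_2=\sum_k\psi_kL_k^{-1}B_kx_k,\qquad\Phi=\sum_k\psi_k\|F^k\| .
\]
Telescoping gives $P_k-\sum_nJ_{nk}-\theta|\lambda_k|\ge\kappa|\lambda_k|$. Moreover, if $J_{nk}\ne0$ or $n=k+1$, then $\psi_n-\psi_k\le C\eta\psi_k(t_{n-1}-t_{k-1})/L_k$. Multiply \eqref{maj} by $\psi_n$, sum, and use Step 1 and $L_k^{-\alpha}\le C|\lambda_k|$. We obtain
\begin{equation}\label{S1}
\kappa\Sigma_1\le\Phi+C\eta(\Sigma_1+\Sigma_2).
\end{equation}

\emph{Step 3: decreasing steps.} We claim that
\begin{equation}\label{S2}
\Sigma_2\le C(\Sigma_1+\Phi)+C\varepsilon\Sigma_2 .
\end{equation}
By \eqref{Bk}, indices with $\tau_n\ge\tau_{n-1}$ contribute at most $C\Sigma_1$. For the other indices, $B_nx_n\le C\tau_{n-1}P_nx_n$. Insert \eqref{maj}, multiply by $\psi_n/L_n$, and sum. The last two terms of \eqref{maj} contribute at most $C(\Sigma_1+\Phi)$. The remaining terms fall into four classes.
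\begin{enumerate}
\item The terms $J^a_{nk}$ contribute at most $C\Sigma_1$, by Step 1 and $\tau_{n-1}\le t_{n-1}-t_{k-1}$.
\item The terms $J^b_{k+1,k}$ contribute at most $C\Sigma_1$, since $\tau_kJ^b_{k+1,k}\le\tau_kK^\flat_{kk}\le CL_k^{1-\alpha}$.
\item If $k\le n-2$, $t_{n-1}-t_{k-1}\ge L_k/2$ and $J^b_{nk}\ne0$, then $\tau_{n-1}\le C\varepsilon(t_{n-1}-t_{k-1})$. By Step 1 these terms contribute at most $C\varepsilon\Sigma_2$.
\item If $k\le n-2$ and $t_{n-1}-t_{k-1}<L_k/2$, the cutoff is inactive, so $b^\flat_{ik}=b_k(t_i^*)$ for $n-2\le i\le n$. The function $b_k$ is convex and nonincreasing, and
\[
t_n^*-t_{n-1}^*\le\tau_{n-1}\le2(t_{n-1}^*-t_{n-2}^*).
\]
Hence $J^b_{nk}\le2J^b_{n-1,k}$. By \eqref{maj}, the sum of $J^b_{nk}x_k$ over these $k$ is at most $2P_{n-1}x_{n-1}$. Since $\tau_{n-1}P_{n-1}\le CL_{n-1}|\lambda_{n-1}|$, the total contribution is at most $C\Sigma_1$.
\end{enumerate}
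This proves \eqref{S2}. Its constants and those of \eqref{S1} do not depend on $\eta$. We fix $\eta$ small and obtain $\Sigma_1+\Sigma_2\le C\Phi$ for all small $\varepsilon$.

\emph{Step 4: conclusion.} Let $\mathcal Y=\max_n\hat t_n^{\,p}|\lambda_n|\|y^n\|$. Since $|\mu'|\le\varepsilon\mu/L$,
\[
\sum_{k\in\W_n}\|F^k\|\le C\hat t_n^{-p}(1+\varepsilon\mathcal Y).
\]
Partition $\{1,\dots,m\}$ into the windows $\W_{n_i}$, and put $\zeta_i=\int_{t_{n_i}}^{t_m}ds/L\ge i$. On $\W_{n_i}$ we have $\psi_k\le e^{-\eta\zeta_i}$, while $\hat t_{n_i}^{-p}\le e^{\varepsilon\zeta_i}\hat t_m^{-p}$ by \eqref{slow}. For $\varepsilon\le\eta/2$ it follows that $\Phi\le C\hat t_m^{-p}(1+\varepsilon\mathcal Y)$. Therefore
\begin{equation}\label{locvar}
\sum_{0\le t_m-t_k\le4L_m}\big(|\lambda_m|+B_k/L_m\big)x_k\le C\hat t_m^{-p}(1+\varepsilon\mathcal Y).
\end{equation}
If $1\in\W_m$, this also bounds $|\lambda_m|\|y^m\|$. Otherwise $\sum_{n\in\W_m}\tau_n\ge L_m$. For $n\in\W_m$, the equation for $y$ gives
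\[
|\lambda_m|\|y^m\|\le C\Big(\|f^n\|+\sum_{k\le n}K^\flat_{nk}x_k\Big)+|\lambda_m|\sum_{k\in\W_m}x_k .
\]
Average over $n\in\W_m$ with weights $\tau_n$, and use \eqref{mom} and \eqref{locvar}. In both cases we find $\mathcal Y\le C(1+\varepsilon\mathcal Y)$. Thus $\mathcal Y\le C$ for small $\varepsilon$, and the first assertion follows. The second follows from \eqref{locvar} with $m=\min\{n+1,M\}$ and
\[
\int_{I_k}\|Y\|\,ds\le\tau_k(\|y^k\|+2x_k)+\tau_k^\alpha B_{k+1}x_{k+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:scalar}
There are $\varepsilon,\tau_0,C>0$ such that, for $\tau\le\tau_0$ and $\lambda\in\Omega$, the solution of $D^nv+\lambda v^{n,\sigma}=f^n$, $v^0=0$, satisfies
\[
\|v^n\|+\sum_{k\in\W_n}\|\nabla v^k\|\le C\Theta(\hat t_n)\,\hat t_n^{-p}[f]_p .
\]
In particular $[v]_0\le C(1+|\lambda|)^{-1}[f]_0$, and $[v]_0\le C[f]_\alpha$ when $\lambda=0$.
\end{lemma}
\begin{proof}
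Let $[f]_p=1$ and take $y$ from Lemma \ref{lem:local}. By \eqref{split},
\[
D^ny+\lambda y^{n,\sigma}=f^n-g(t_n^*).
\]
The kernel defining $g$ vanishes for $t-s\le L(t)$. For $0\le j\le3$, its $j$th derivative in $t$ is bounded by $CL(t)^{-j}(t-s)^{-1-\alpha}$. Lemma \ref{lem:local} and \eqref{sum} give
\[
\|g^{(j)}(t)\|\le CL(t)^{-j}\hat t^{-p}\qquad(0\le j\le3).
\]
Also $g$ vanishes near $0$; we extend it by zero to $t<0$.

The solution of $\partial_t^\alpha z+\lambda z=g$, $z(0)=0$, is $z=\mathcal E*g$, where $\mathcal E(x)=x^{\alpha-1}E_{\alpha,\alpha}(-\lambda x^\alpha)$. We use two standard facts about Mittag-Leffler functions \cite[Chapter 1]{Pod}. First, $\mathcal E^{(j)}(x)=x^{\alpha-1-j}E_{\alpha,\alpha-j}(-\lambda x^\alpha)$. Second, $E_{\alpha,b}(-\zeta)=\zeta^{-1}/\Gamma(b-\alpha)+\mathcal O(|\zeta|^{-2})$ as $\zeta\to\infty$ in $\re\zeta\ge0$. Since $1/\Gamma(-j)=0$,
\[
|\mathcal E^{(j)}(x)|\le\frac{Cx^{\alpha-1-j}}{(1+|\lambda|x^\alpha)^2}\le Cx^{-1-j}\Theta(x),\qquad\int_0^x|\mathcal E|\le C\Theta(x).
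\]
Splitting the convolution at $x=\hat t/2$ gives $\|z(t)\|\le C\Theta(\hat t)\hat t^{-p}$. For $1\le j\le3$, split at $L=L(t)$ and integrate by parts:
\[
z^{(j)}(t)=\int_0^L\mathcal E(x)g^{(j)}(t-x)\,dx+\sum_{i<j}\mathcal E^{(i)}(L)g^{(j-1-i)}(t-L)+\int_L^\infty\mathcal E^{(j)}(x)g(t-x)\,dx .
\]
The first two terms are at most $C\Theta(L)L^{-j}\hat t^{-p}$. In the last integral $L\le x\le t$. We use \eqref{int}, with $\Theta(x)\le\Theta(\hat t)$ for $j=1$ and $\Theta(x)\le(x/L)^\alpha\Theta(L)$ for $j=2,3$. This gives
\[
L\|z'\|\le C\Theta(\hat t)\hat t^{-p},\qquad L^2\|z''\|+L^3\|z'''\|\le C\Theta(L)\hat t^{-p}.
\]
Thus the sequence $y^n+z(t_n)$ satisfies the bound of the lemma.

This sequence solves the scalar equation with right side $f^n+R^n$, where
\[
R^n=D^nz-\partial_t^\alpha z(t_n^*)+\lambda\big(z^{n,\sigma}-z(t_n^*)\big).
\]
Since $\Theta(L)\le\min\{L^\alpha,|\lambda|^{-1}\}$, both the number $G_k$ of Lemma \ref{lem:cons} and $\|\lambda(z^{k,\sigma}-z(t_k^*))\|$ are at most $C\varepsilon\tau_kL_k^{-1}\hat t_k^{-p}$. Summing over windows gives $[R]_p\le C\varepsilon$. Fix $\varepsilon$ so that $[R]_p\le1/2$ for both values of $p$. Repeat the construction with $-R$ in place of $f$, and sum the resulting geometric series. The last assertions follow because $\hat t\le T+1$.
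\end{proof}

\subsection{Stability and convergence for time-dependent coefficients}
Let $\Delta$ be the Dirichlet matrix $h^{-2}\operatorname{tridiag}(-1,2,-1)$, and put $\Lambda=\Delta^{\beta/4}\ge I$. Then $\|\Lambda v\|$ is the discrete $H^{\beta/2}$ norm. Equivalences such as the next one are familiar from sine transform preconditioning \cite{HLNS}.

\begin{lemma}\label{lem:norms}
The norms $\|\Lambda v\|$ and $\|v\|_{(\beta/2)}$ are equivalent uniformly in $h$, and $\max_i|v_i|\le C\|\Lambda v\|$. With $s_0=2/\beta-1$,
\begin{equation}\label{strip}
\|\Lambda^{-1+s}\delta\,\Lambda^{-1-s}\|\le C\qquad\text{for }\delta\in\{\delta_0,\delta_+,\delta_-\},\ s\in\mathbb C,\ |\re s|\le s_0 .
\end{equation}
\end{lemma}
\begin{proof}
For $a=0,1$ we have $\|v\|_{(a)}=\|\Delta^{a/2}v\|$. By interpolation, $\|v\|_{(a)}\le\|\Delta^{a/2}v\|$ for $0\le a\le1$. For the converse, consider the map from sequences on $\mathbb Z$ to grid functions given by
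\[
w\mapsto\big(w_i-(1-i/N)w_{-i}-(i/N)w_{2N-i}\big)_{0\le i\le N}.
\]
It is a left inverse of extension by zero, and is uniformly bounded in the discrete $L_2$ and $H^1$ norms. Interpolation gives $\|\Lambda v\|\le C(\|v\|+\|v\|_{(\beta/2)})$.

Since $|\sum_jv_je^{-\mathrm ij\xi}|^2\le N\sum_j|v_j|^2$, the range $|\xi|\le\pi/(2N)$ carries at most half of Parseval's integral. Hence $\|v\|^2\le2\|v\|_{(\beta/2)}^2$, which completes the equivalence. The maximum norm bound follows from Fourier inversion and the Cauchy--Schwarz inequality, as $\beta>1$.

Finally, the symbol of each $\delta$ is bounded by $C(1+|2h^{-1}\sin(\xi/2)|)^\beta$. So $|(\delta v,w)|\le C\|\Delta^{a/2}v\|\|\Delta^{(\beta-a)/2}w\|$ for $\beta-1\le a\le1$. This is \eqref{strip}, because imaginary powers of $\Lambda$ are unitary.
\end{proof}

Assume now that the coefficients have bounded variation on $[0,T]$ and satisfy \eqref{skew}. Choose $S<S'<\tan\phi<2\sqrt{1-\alpha}/\alpha$. For $\|v\|=1$ and $z=(A(t)v,v)$, Lemmas \ref{lem:symbol} and \ref{lem:norms} and the inequalities of H\"older and Young give
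\[
\re z\ge c\|\Lambda v\|^2\ge c,\qquad|\im z|\le S\re z+C(\re z)^{1/\beta}\le S'\re z+C_1 .
\]
Take $\varrho=C_1+1$ in the definition of $\Omega$. Then $z$ lies inside $\Omega$, at distance at least $c|z|$ from its boundary. Thus
\begin{equation}\label{coer}
|((\lambda-A(t))v,v)|\ge c\|\Lambda v\|^2\qquad(\lambda\in\partial\Omega).
\end{equation}
Fix $\varepsilon$ and $\tau_0$ as in Lemma \ref{lem:scalar}, and let $\tau\le\tau_0$. Let $Q_i$, $i\ge0$, be the spectral projection of $\Lambda$ for $[2^i,2^{i+1})$. For sequences of grid functions put
\[
\tn v=\Big(\sum_i[Q_iv]_0^2\Big)^{1/2}.
\]
Then $\|v^n\|\le\tn v\le C_a[\Lambda^av]_0$ for every $a>0$. By \eqref{strip}, $\|Q_i\Lambda^{-1}\delta\Lambda^{-1}Q_j\|\le C2^{-s_0|i-j|}$. Young's convolution inequality and the product rule therefore give, for a scalar sequence $(g_n)$,
\begin{equation}\label{mult}
\tn{(g_n\Lambda^{-1}\delta v^{n,\sigma})_n}\le C\Big(\max_n|g_n|+\sum_{n\ge2}|g_n-g_{n-1}|\Big)\tn{\Lambda v}.
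\end{equation}

The next proof uses \v Sne\u\i berg's perturbation argument \cite{Sne} and the contour method of Da Prato and Grisvard \cite{DG}.

\begin{lemma}\label{lem:frozen}
Let $A=A(t)$ for one fixed $t$. If $D^nv+Av^{n,\sigma}=f^n$ and $v^0=0$, then $\tn{\Lambda v}\le C\tn{\Lambda^{-1}f}$, uniformly in $t$.
\end{lemma}
\begin{proof}
Put $Z(\lambda)=(\lambda-A)^{-1}$ for $\lambda\in\partial\Omega$, and note that $0\in\partial\Omega$. The matrix $\Lambda^{-1+s}A\Lambda^{-1-s}$ is analytic in $s$ and bounded in the strip of \eqref{strip}. By Cauchy's estimate, it differs from its value at $s=0$ by at most $C|s|$ for small $s$. So there is $a\in(0,1)$ such that \eqref{coer} also holds for $\Lambda^sA\Lambda^{-s}$ when $-a\le s\le a$. Consequently
\[
\|\Lambda^{1+s}Z(\lambda)\Lambda^{1-s}\|\le C\qquad(-a\le s\le a).
\]
The identity $\lambda Z=I+AZ$ gives $\|\Lambda^{-1}\lambda Z\Lambda\|\le C$. By interpolation, $\|\Lambda^{-1+a}\lambda Z\Lambda\|\le C|\lambda|^{a/2}$. Since $Z(\lambda)-Z(0)=-\lambda Z(0)Z(\lambda)$, we get
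\[
\|\Lambda^{1+a}(Z(\lambda)-Z(0))\Lambda\|\le C|\lambda|^{a/2}.
\]
Thus the blocks $Z_{ij}=Q_i\Lambda Z\Lambda Q_j$ satisfy
\begin{equation}\label{blocks}
\|Z_{ij}(\lambda)\|\le C\min\Big\{2^{-a|i-j|},\frac{4^i}{|\lambda|}\Big\},\qquad\|Z_{ij}(\lambda)-Z_{ij}(0)\|\le C\Big(\frac{|\lambda|}{4^i}\Big)^{a/2}.
\end{equation}

Let $\mathcal G(\lambda)$ be the solution operator of Lemma \ref{lem:scalar}. Its entries are rational in $\lambda$, with poles only on the negative axis. Its norm for $[\cdot]_0$ is at most $C/(1+|\lambda|)$ on $\Omega$. Cauchy's formula gives
\[
Q_i\Lambda v=\sum_j\frac1{2\pi\mathrm i}\int_{\partial\Omega}\mathcal G(\lambda)Z_{ij}(\lambda)\,d\lambda\ Q_j\Lambda^{-1}f .
\]
For $|\lambda|\ge4^i$, bound $Z_{ij}$ by $C2^{-a|i-j|/2}(4^i/|\lambda|)^{1/2}$. For $|\lambda|\le4^i$, subtract $Z_{ij}(0)$; by \eqref{blocks} the difference is at most $C2^{-a|i-j|/2}(|\lambda|/4^i)^{a/4}$. Both bounds have integral at most $C2^{-a|i-j|/2}$ against $|d\lambda|/|\lambda|$ on their ranges.

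It remains to bound $Z_{ij}(0)\int\mathcal G(\lambda)\,d\lambda$, taken over the part of $\partial\Omega$ with $|\lambda|\le4^i$. Move this contour to the arc $\Omega\cap\{|\lambda|=4^i\}$. There the integral of $\mathcal G$ has norm at most $C$. Altogether,
\[
[Q_i\Lambda v]_0\le C\sum_j2^{-a|i-j|/2}[Q_j\Lambda^{-1}f]_0,
\]
and Young's inequality finishes the proof.
\end{proof}

\begin{theorem}\label{thm:stab2}
Let $\gamma,d_\pm$ have bounded variation on $[0,T]$ and satisfy \eqref{skew}. There are $\tau_0,C>0$, depending only on $\alpha,\beta,T$ and the coefficients, such that for every $h$ and every time mesh with $\tau=\max_k\tau_k\le\tau_0$, the standard scheme satisfies
\[
\max_n\|\Lambda u^n\|\le C\|\Lambda u^0\|+C\max_m\Big(\|f^m\|+\sum_{k\ge2,\ 0\le t_m-t_k\le\tau}\|f^k-f^{k-1}\|\Big).
\]
\end{theorem}
\begin{proof}
We first show, for any fixed $r\ge1$, that
\begin{equation}\label{maxreg}
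D^nv+A_nv^{n,\sigma}=f^n,\quad v^0=0\qquad\Longrightarrow\qquad\tn{\Lambda v}\le C\tn{\Lambda^{-1}f}.
\end{equation}
Write $\tn\cdot_m$ for the norm restricted to $n\le m$. By causality, Lemma \ref{lem:frozen} and \eqref{mult} hold for these restricted norms too.

Divide $\{1,\dots,M\}$ successively into maximal blocks on which the sampled coefficients have total variation at most $\eta$. The number of blocks is at most $1+V/\eta$, where $V$ is the total variation of the coefficients. For a block $\{m+1,\dots,m'\}$, write the equations for all $n\le m'$ as
\[
D^nv+A_{m+1}v^{n,\sigma}=f^n+(A_{m+1}-A_n)v^{n,\sigma}.
\]
Split the last term into its parts with $n\le m$ and $n>m$. Lemma \ref{lem:frozen} and \eqref{mult} give
\[
\tn{\Lambda v}_{m'}\le C\tn{\Lambda^{-1}f}+C\tn{\Lambda v}_m+C\eta\tn{\Lambda v}_{m'} .
\]
Fix $\eta$ with $C\eta\le1/2$. Induction over the blocks proves \eqref{maxreg}.

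Now take $r=1$ and $v=u-u^0$, whose right side is $f^n-A_nu^0$. The argument for \eqref{mult} gives $\tn{(\Lambda^{-1}A_nu^0)_n}\le C\|\Lambda u^0\|$. Also $\tn{\Lambda^{-1}f}\le C[f]_0$. Each window has length $\tau/\varepsilon$ and is covered by boundedly many intervals of length $\tau$. The estimate follows.
\end{proof}

\begin{theorem}\label{thm:conv2}
Let the coefficients be as in Theorem \ref{thm:stab2}. Assume (H1) or (H2), and $\int_0^T|u_t|_{2+\beta}\,dt\le C_u$. There is $\tau_0>0$, independent of $h$, such that for $\tau\le\tau_0$ the error $e^n=u(t_n)-u^n$ of the standard scheme satisfies
\[
\max_n\Big(\|\Lambda e^n\|+\max_i|e_i^n|\Big)\le C(\tau^2+h^2).
\]
\end{theorem}
\begin{proof}
Under (H1) take $r=1$. The sequence $R_3$ has size and total variation at most $Ch^2$, by the assumptions on $u_t$ and on the coefficients. Summing \eqref{R23} over a window gives $CL_n^2$ under (H1) and $CL_n^2\hat t_n^{\nu-2}$ under (H2). In the second case we used $\hat t_k\le Ct_k$ for $k\ge1$, which follows from $t_1\ge c_0\tau^r$. Since $r\ge2/\nu$ in that case, both bounds are at most $C\tau^2$. Hence
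\[
[R_2]_0+[R_3]_0\le C(\tau^2+h^2).
\]

Under (H1), Lemma \ref{lem:cons} applies with $G_k=C\tau\tau_k$ and gives $[R_1]_0\le C\tau^2$. Then \eqref{maxreg} yields $\tn{\Lambda e}\le C(\tau^2+h^2)$.

Under (H2), we apply Lemmas \ref{lem:interp} and \ref{lem:cons} in the Hilbert norm $\|\Delta^{1/2}v\|\le C|v|_\beta$. By \eqref{H2mesh} we may take $G_k=C\tau_kL_k\hat t_k^{\nu-2-\alpha}$, including for $k=1$. Therefore
\[
[\Delta^{1/2}R_1]_\alpha\le C\max_nL_n^2\hat t_n^{\nu-2}\le C\tau^2 .
\]
Let $D^nw=R_1^n$ and $w^0=0$. Lemma \ref{lem:scalar} with $\lambda=0$ gives $[\Delta^{1/2}w]_0\le C\tau^2$. Since $\Delta^{1/2}=\Lambda^{1+s_0}$, we have $\tn{\Lambda w}\le C\tau^2$. The difference $e-w$ solves the scheme with right side $R_2^n+R_3^n-A_nw^{n,\sigma}$. By \eqref{mult} and \eqref{maxreg}, again $\tn{\Lambda e}\le C(\tau^2+h^2)$.

Lemma \ref{lem:norms} gives the bound in the maximum norm.
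\end{proof}

\begin{remark}
If $d_+=d_-$, then $S=0$ and the second condition in \eqref{skew} holds for all $\alpha,\beta,\gamma$. In Example 1 of \cite{Gu} with $\beta=1.8$ we have $S<0.075$, so it holds for all $\alpha\le0.99$. Example 2 of \cite{Gu} has $d_\pm(0)=0$ and is covered by Theorem \ref{thm:stab}.
\end{remark}

\section{Instability of the standard scheme}\label{s4}
Call the standard scheme \emph{unstable} for a class of coefficients if, for $f=0$ and every $\tau_0>0$, both ratios $\|u^n\|/\|u^0\|$ and $\|\Lambda u^n\|/\|\Lambda u^0\|$ are unbounded. Here $h$, $n$, $u^0$, the member of the class, and the mesh of $[0,T]$ with steps at most $\tau_0$ may all vary.

\begin{theorem}\label{thm:bad}
Fix $1<\beta<2$ and $T>0$.
\begin{enumerate}
\item[(i)] For any constants $\gamma\in\mathbb R$ and $d_\pm\ge0$ with $d_+\ne d_-$, there is $\alpha_0<1$ such that the standard scheme is unstable for every $\alpha\in(\alpha_0,1)$.
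\item[(ii)] For every $\alpha\in(0,1)$, it is unstable for the class $\gamma=0$, $d_+=d_-=d(t)$, with $d$ smooth and $1\le d\le d_*:=1+2/\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases $A_n=d_nA$ for a Toeplitz matrix $A$ independent of $n$, with $d_n=1$ in case (i). In case (ii) we take $A=-\delta_+-\delta_-$.

\emph{The mesh.} Fix integers $m,l\ge1$ and numbers $\kappa_1,\dots,\kappa_l>0$, and put $\kappa_0=0$. The function
\[
\mathcal B(x)=\int_0^1y(1-y)|\omega'(x+y)|\,dy
\]
is continuous on $[0,\infty)$ and tends to zero at infinity. Moreover
\[
b_k(t)=\frac{\tau_{k-1}^{2-\alpha}}{\tau_k(\tau_{k-1}+\tau_k)}\,\mathcal B\Big(\frac{t-t_{k-1}}{\tau_{k-1}}\Big).
\]
Begin the mesh with $m$ cycles of $l+1$ steps. In cycle $q=1,\dots,m$, take
\[
\tau_{q,0}=h^{\beta/q},\qquad\tau_{q,i}=\mathcal B(0)\,h^\beta\tau_{q,i-1}^{1-\alpha}/\kappa_i\quad(1\le i\le l).
\]
Let $h\to0$. By induction on $i$, we have $h^\beta\tau_{q,i}^{-\alpha}\to0$ and $\tau_{q,i}/\tau_{q,i-1}\to0$. Also $\tau_{q+1,0}/\tau_{q,0}\to\infty$. All these steps tend to zero, so the mesh can be completed with steps at most $\tau_0$.

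By Lemma \ref{lem:cols}, $h^\beta a_{nk}\to0$. If $k$ starts a cycle, then $b_k\le C\tau_k^{-\alpha}$. For other $k$, the argument of $\mathcal B$ at $t=t_n^*$ tends to $0$ if $n$ is in the same cycle, and to $\infty$ if $n$ is in a later one. Hence $h^\beta K_{nk}\to\kappa_i$ if $k$ has position $i$ and $n\ge k$ is in the same cycle, and $h^\beta K_{nk}\to0$ otherwise.

\emph{The scalar limit.} After $m$ cycles, $u^n=\mathcal R_h(h^\beta A)u^0$ for a rational function $\mathcal R_h$. Let $\re z>0$, and let $d_i$ depend only on the position $i$ in the cycle. The limit of the scalar scheme is a nonsingular triangular system. It gives $\mathcal R_h(z)\to\mathcal R^m$, where $\mathcal R=1+\sum_{i=0}^ly_i$ and
\begin{equation}\label{limit}
\sum_{j\le i}\kappa_jy_j+d_iz\Big(1+\sum_{j<i}y_j+\sigma y_i\Big)=0\qquad(0\le i\le l).
\end{equation}
We choose $z=-d_+\varpi(\xi)-d_-\overline{\varpi(\xi)}$ in case (i), and $z=-2\re\varpi(\xi)$ in case (ii), with $\xi>0$ small. By the proof of Lemma \ref{lem:symbol}, $\re z>0$, and $z$ is not real in case (i).

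In case (i), subtracting consecutive equations in \eqref{limit} gives
\[
\mathcal R=1-\frac1\sigma\sum_{i=0}^l\prod_{j=1}^i\frac{-\theta z}{\kappa_j+\sigma z}.
\]
Put $\zeta=z/(1+z)$, so that $0<|\arg\zeta|<\pi/2$. Choose $b\in\mathbb N$ with $\re\zeta^b<0$, and take $l=2b-1$. Evaluate the formula at $\alpha=1$, with $\kappa_j=1/2$ for odd $j$ and $\kappa_j=0$ for even $j$. The sum is $1-\zeta+\zeta-\dots-\zeta^b=1-\zeta^b$, so $|\mathcal R|=|2\zeta^b-1|>1$. By continuity, $|\mathcal R|>1$ persists for small positive even-indexed $\kappa_j$ and all $\alpha$ near $1$.

In case (ii), take $l=2$ and $(d_0,d_1,d_2)=(1,d_*,1)$. These values are attained at the points $t_n^*$ by a smooth function with range $[1,d_*]$. As $\kappa_1\to\infty$ and $\kappa_2\to0$, system \eqref{limit} gives $\mathcal R\to-\theta(d_*-\theta)/\sigma^2$. The modulus of this limit exceeds $1$, because $d_*-\theta>1/\theta$. So again we can fix positive $\kappa_j$ with $|\mathcal R|>1$.

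\emph{Return to the matrices.} Consider the scalar scheme with $\re\lambda\ge0$ and $u^0=1$. Since $K_{nk}\le K_{kk}$, the numbers $X_n=(K_{nn}+|\lambda|)|\nabla u^n|$ satisfy $X_n\le C(|\lambda|+\sum_{k<n}X_k)$. So $\mathcal R_h$ is bounded on the closed right half-plane, uniformly in $h$ for fixed $m$ and $l$. By the maximum principle, so is $w\mapsto(\mathcal R_h(w)-\mathcal R_h(z))/(w-z)$.

Von Neumann's inequality \cite{vN} states that $\|F(B)\|\le\sup_{\re w\ge0}|F(w)|$ if $\re(Bv,v)\ge0$ for all $v$ and $F$ is rational and bounded on that half-plane. It gives
\[
\|\mathcal R_h(h^\beta A)v-\mathcal R_h(z)v\|\le C\|(h^\beta A-z)v\| .
\]
For $v_j=e^{\mathrm ij\xi}$, $0<j<N$, the right side is $o(\|v\|)$, since $\sum|w_k|<\infty$ and $h^\beta\delta_0\to0$. Therefore $\mathcal T=\mathcal R_h(h^\beta A)$ satisfies $\liminf_{h\to0}\|\mathcal T\|\ge|\mathcal R|^m$, and $m$ is arbitrary. As $\mathcal T$ is real, real initial data suffice.

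Finally, reversal of the spatial grid commutes with $\Lambda$ and conjugates $\mathcal T$ to its transpose. Hence $\|\Lambda^{-1}\mathcal T\Lambda\|=\|\Lambda\mathcal T\Lambda^{-1}\|$. By interpolation $\|\mathcal T\|\le\|\Lambda\mathcal T\Lambda^{-1}\|$, which proves instability in the second norm as well.
\end{proof}

\section{Conclusions}\label{s5}
The stability and convergence theorems of \cite{Gu} extend to arbitrary step ratios in two ways. With the limiter they hold in $L_2$ for all bounded coefficients with $d_\pm\ge0$. Without it, they hold in the discrete $H^{\beta/2}$ norm, with convergence also in the maximum norm, for coefficients of bounded variation that satisfy \eqref{skew} and for $\tau\le\tau_0$. For constant coefficients with $d_++d_->0$, Theorems \ref{thm:stab2} and \ref{thm:bad} show that the standard scheme is stable in the sense of Theorem \ref{thm:stab2} for every $\alpha\in(0,1)$ if and only if $d_+=d_-$.

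We do not claim that the bound $2\sqrt{1-\alpha}/\alpha$ is optimal for a given $\alpha$, or that the constants in Section \ref{s3} stay bounded as $\alpha\to1$. The error estimates require (H1) or (H2), and no numerical experiments are reported. Finding the exact skewness threshold remains open.

\end{document}
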